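\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\floatname{algorithm}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ls}{\mathcal{L}}

\begin{document}

\title{Private Community Detection with Growing Hyperedge Order:\\
A Sharp Threshold in $\delta$ and the Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We study $(\epsilon,\delta)$-hyperedge differential privacy (DP) in the $h$-uniform stochastic block model with two equal communities on $n$ nodes, when $h\to\infty$ and $h=o(n)$. We assume that the in-cluster degree diverges, that the expected number $m$ of in-cluster hyperedges is at most polynomial in $n$, that the ratio of the two hyperedge probabilities stays away from one, and that $\epsilon$ has order $n/m$. Away from phase boundaries, we determine the smallest fraction of misclassified nodes that any private mechanism can attain. Where non-private recovery is possible, there is an explicit critical exponent $\theta^*>0$ for $\delta=e^{-\theta n}$. If $\theta<\theta^*$, the optimal error is zero. If $\theta>\theta^*$, it is the same as for $\delta=0$: zero above an explicit budget, and given by a rate--distortion formula below that budget. When the optimal error is zero, recovery is exact under an additional single-node condition. The lower bound strengthens group privacy by showing that the effective $\delta$ shrinks once the true labeling is hidden among spurious ones. The matching mechanisms are not computationally efficient. We also identify a region in which the standard stability-based and exponential mechanisms both do no better than guessing, although private exact recovery is possible.
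\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{} hyperedge records that a group of people did something together, and this fact may be confidential even when the community structure of the network is not. Zahedi Moghaddam and Nosratinia~\cite{source} formalized this concern as hyperedge DP. They gave sufficient conditions for private exact recovery in the $h$-uniform hypergraph stochastic block model ($h$-HSBM) with in-cluster and cross-cluster parameters $a>b$. Their sampling mechanisms have $\delta=0$. The exponential one comes with the condition $\epsilon(a-b)>2^{h-1}$, and the Bayesian one uses the budget $\log(a/b)$. Their stability-based mechanism needs $\delta>0$.

These results concern particular mechanisms. They do not say what the best mechanism can do, or how much is gained by allowing $\delta>0$. We answer both questions when the order $h$ grows with $n$, a regime that has no counterpart for graphs. A large hyperedge carries information about many nodes but counts as one record for privacy. A few records can then determine all $n$ labels, and pure DP restricts how many of those $n$ bits may be released.

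\subsection{Contribution}

All results are for two equal communities under Assumption~\ref{ass}, which includes $h\to\infty$, $h=o(n)$ and $\epsilon\asymp n/m$. They are expressed through one explicit convex function $g$, defined in~\eqref{eq:g}. Informally, $ng(s)$ is $\epsilon$ times the lead, in in-cluster hyperedges, of the true labeling over the $e^{sn}$-th best unrelated labeling. Write $\delta=e^{-\theta n}$ and $\Gamma=\min_s\{g(s)-s\}$. Table~\ref{tab} gives the phase diagram.

\begin{table}[ht]
\centering
\caption{Optimal fraction of misclassified nodes under Assumption~\ref{ass}. Here $\Ent$ is the binary entropy and $R^*$ is the smallest root of $g(s)=s$. In the last two rows, recovery is exact if~\eqref{eq:local} also holds.}
\label{tab}
\begin{tabular}{c|c|c}
Region & Optimal error & Attained by\\ \hline
$g(0)<0$ & $1/2$, even without privacy & guessing\\[3pt]
$0<g(0)<\theta$ and $\Gamma<0$ & $\Ent^{-1}(\log 2-R^*)$ & smoothed exponential sampling, with $\delta=0$\\[3pt]
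$\Gamma>0$ & $0$ & exponential sampling, with $\delta=0$\\[3pt]
$\theta<g(0)$ & $0$ & sampling from a stable shortlist
\end{tabular}
\end{table}

The main result is the lower bound (Theorem~\ref{thm:converse}). It holds for every mechanism and for every $\theta>g(0)$, which is exactly the point below which a mechanism succeeds (Theorem~\ref{thm:short}). The diagram has three consequences for the mechanisms of~\cite{source} at growing order.

\begin{itemize}
\item \emph{The pure threshold.} For a fixed ratio $a/b$ and $\log n\ll h\ll\sqrt n$, the threshold for exact recovery under pure DP is
\begin{equation}\label{eq:ab}
\max_{0\le\lambda\le\epsilon}\big[a\lambda-b(e^\lambda-1)\big]>2^{h-1}\,\frac{h}{\log_2 n},
\end{equation}
read as a condition on the limiting ratio of the two sides. Exponential sampling attains it. The left side is at most $\epsilon(a-b)$, so no pure mechanism extends the condition $\epsilon(a-b)>2^{h-1}$ to this range of $h$.
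\item \emph{The Bayesian budget.} In the same range, $\log(a/b)$ is the smallest constant pure budget that retains the whole non-private recovery region.
\item \emph{Room for improvement.} If $\Gamma<0<g(0)$ and $\theta>0$, the exponential and stability-based mechanisms both have error $1/2$. The optimal error is smaller, and it is zero for $\theta<g(0)$.
\end{itemize}

We do not determine thresholds for fixed $h$, or the exact recovery threshold where~\eqref{eq:local} fails.

\subsection{Related Works}

\subsubsection{Recovery without privacy}
Exact recovery thresholds are known for graphs~\cite{abh} and for hypergraphs of fixed order~\cite{kbg,zt}. When $h$ grows, the scores of distant labelings become almost independent, as in Derrida's random energy model~\cite{derrida}. Planted problems of this kind often pass directly from no recovery to almost exact recovery~\cite{rxz}. See~\cite{corinzia} for a planted sub-hypergraph problem. The second row of Table~\ref{tab} shows that privacy creates an intermediate phase.

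\subsubsection{Community detection under differential privacy}
The mechanisms of~\cite{source} extend those of~\cite{seif} for graphs. Efficient edge-private algorithms appear in~\cite{chen,cohen,pure}, and lower bounds in~\cite{chen,koskela}. Node privacy is treated in~\cite{kz,mklz}. These works concern graphs, and their lower bounds rest on group privacy. For hypergraphs, Mandal and Nandy~\cite{mn} study private estimation of degree parameters. We know of no earlier sharp result for private community detection with growing $h$.

\subsubsection{Pure and approximate privacy}
Packing lower bounds go back to~\cite{ht}. Separations between pure and approximate DP appear in~\cite{de,bns}. Steinke and Ullman~\cite{su} found the dependence on $\delta$ for one-way marginals up to constant factors, by combining group privacy with fingerprinting~\cite{buv}. Our lower bound also combines group privacy with a record-by-record averaging argument, and it locates the exact exponent of $\delta$. It uses the familiar change of measure between a planted model and a null model~\cite{aco}.

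Our mechanisms draw on the exponential mechanism~\cite{mt}, smoothing of a score over a ball~\cite{ad}, Propose-Test-Release~\cite{dl}, sampling restricted to high-scoring candidates~\cite{bns,chs,brown}, and Lipschitz extensions of graph statistics~\cite{knrs}. The additional ingredient is a score for which the stability test needs only an arbitrarily small share of the budget. This is what gives the sharp constant.

\section{Problem Settings}

\subsection{$h$-HSBM and recovery}

Logarithms are natural unless a base is shown, and ``whp'' means with probability tending to one. Let $n$ be even, and let $\Sigma$ be the set of vectors in $\{\pm1\}^n$ with sum zero. For $\tau\in\Sigma$, let $\W(\tau)$ be the family of $h$-sets on which $\tau$ is constant. Its size is $N=2\binom{n/2}{h}$.

The true labeling $\sigma^*$ is uniform on $\Sigma$. Given $\sigma^*$, the hypergraph $H$ contains each set of $\W(\sigma^*)$ with probability $p$ and each other $h$-set with probability $q<p$, independently. We identify $H$ with its set of hyperedges and put
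\[
m=pN,\qquad d=mh/n,\qquad S_H(\tau)=|H\cap\W(\tau)|.
\]
Thus $d$ is the expected in-cluster degree, and the maximum likelihood estimator maximizes $S_H$. The parameters of~\cite{source} are defined by $p=a\log n/\binom{n-1}{h-1}$ and $q=b\log n/\binom{n-1}{h-1}$. Here they may depend on $n$. For $h=o(\sqrt n)$,
\begin{equation}\label{eq:dict}
\frac mn=(1+o(1))\,\frac{a\log n}{2^{h-1}h}.
\end{equation}

For $y,z\in\{\pm1\}^n$, let $\dist(y,z)\in[0,\frac12]$ be the Hamming distance from $y$ to $\{z,-z\}$, divided by $n$. It satisfies the triangle inequality. Let $B(y,\phi)=\{\tau\in\Sigma:\dist(y,\tau)\le\phi\}$. The \emph{error} of an output $y$ is $\dist(y,\sigma^*)$. \emph{Exact recovery} means that the error is $0$ whp.

\subsection{$(\epsilon,\delta)$-hyperedge differential privacy}

\begin{definition}[\cite{source}]
A mechanism $\M$ is $(\epsilon,\delta)$-hyperedge DP if
\[
\Pr(\M(H)\in T)\le e^\epsilon\Pr(\M(H')\in T)+\delta
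\]
for every set $T$ of outputs and all $H,H'$ that differ in one hyperedge. The case $\delta=0$ is called pure.
\end{definition}

Outputs lie in $\{\pm1\}^n$, and the symbol $\perp$ stands for a uniformly random output. The \emph{optimal error} is the infimum of those $\phi$ for which some sequence of $(\epsilon,\delta)$-hyperedge DP mechanisms has error at most $\phi$ whp. Mechanisms may know $p$ and $q$.

\subsection{The regime of growing order}

\begin{assumption}\label{ass}
As $n\to\infty$, we have $h\to\infty$, $h=o(n)$, $d\to\infty$ and $m\le n^{O(1)}$. Moreover,
\[
\frac qp\to r\in[0,1),\qquad \frac mn\to\alpha\in[0,\infty],\qquad \frac mn\log\frac pq\to L\in(0,\infty],
\]
\[
\frac{\epsilon m}{n}\to E\in(0,\infty),\qquad \frac1n\log\frac1\delta\to\theta\in[0,\infty].
\]
The cases $q=0$ and $\delta=0$ are included, with $L=\infty$ and $\theta=\infty$ respectively.
\end{assumption}

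It follows that $m\to\infty$, $\epsilon=o(n)$ and $N=n^{\omega(1)}$. If $\alpha=0$, then $r=0$. If $L<\infty$, then $\alpha<\infty$, and we set
\[
I(x)=Lx+\alpha(x\log x-x+r),\qquad x\ge r.
\]
This function is convex and increases strictly from $I(r)=0$ to infinity. For $s\in[0,\log2]$, let $x(s)$ solve $I(x(s))=\log2-s$. If $L=\infty$, set $I(r)=0$, $I(x)=\infty$ for $x>r$, and $x(s)=r$ for all $s$. In both cases define
\begin{equation}\label{eq:g}
g(s)=E\,\big(1-x(s)\big),\qquad \Gamma=\min_{0\le s\le\log 2}\{g(s)-s\}.
\end{equation}
The function $g$ is continuous, convex and nondecreasing. Let $\Ent(\phi)=-\phi\log\phi-(1-\phi)\log(1-\phi)$, and let $\phi_s\in[0,\frac12]$ solve $\Ent(\phi_s)=\log2-s$.

To pass from a small error to exact recovery we use the \emph{single-node condition}
\begin{equation}\label{eq:local}
\liminf_{n\to\infty}\ \frac{d}{\log n}\max_{0\le\lambda\le\epsilon}\psi(\lambda)>1,
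\qquad \psi(\lambda)=(1-e^{-\lambda})\Big(1-\frac qp\,e^{\lambda}\Big).
\end{equation}
If $\alpha>0$, then $d\max_{\lambda\le\epsilon}\psi(\lambda)=\Omega(h)$, so~\eqref{eq:local} holds automatically for $h\gg\log n$. If $\alpha=0$, it says that $\liminf d/\log n>1$.

\section{Private Community Detection with Hyperedges of Growing Order}

Assumption~\ref{ass} is in force throughout this section and the appendices, except as noted in Theorem~\ref{thm:old}(c).

\subsection{Lower Bound for All Mechanisms}

\begin{theorem}\label{thm:converse}
Suppose that $\theta>g(0)$, and let $s\in(0,\log2)$ satisfy $g(s)<s$. For every fixed $\phi\in[0,\phi_s)$, every sequence of $(\epsilon,\delta)$-hyperedge DP mechanisms satisfies
\[
\Pr\big(\dist(\M(H),\sigma^*)\le\phi\big)\to0 .
\]
If $g(s)\le0$, this holds for all estimators, private or not.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
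\end{proof}

\begin{remark}\label{rem:group}
The proof deletes in-cluster hyperedges until the truth is one of about $e^{sn}$ labelings with the same score. Group privacy along this path needs $\theta>g(s)$, and so misses the range $g(0)<\theta\le g(s)$. We show that a deletion costs only $\delta e^{-s'n+o(n)}$ in place of $\delta$ once the truth is hidden among $e^{s'n}$ labelings. The reason is that one privacy inequality, with a single $\delta$, covers all of these labelings at once.
\end{remark}

\subsection{Sampling-based Mechanism}

When the budget does not pay for all $n$ bits, a mechanism can release the center of a ball that contains a good labeling.

\begin{algorithm}[H]
\caption{$\M_{\rm smooth}(H)$ with radius $\phi$}\label{mech:smooth}
\begin{algorithmic}[1]
\STATE For each $y\in\{\pm1\}^n$ with $B(y,\phi)\neq\emptyset$, set $w(y)=\exp\big(\epsilon\max_{\tau\in B(y,\phi)}S_H(\tau)\big)$.
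\STATE Output $y$ with probability proportional to $w(y)$.
\end{algorithmic}
\end{algorithm}

For $\phi=0$ this is the exponential mechanism $\M_{\rm Expo}$ of~\cite{source} on $\Sigma$, because $\tau$ has $|H|-S_H(\tau)$ cross-cluster hyperedges.

\begin{theorem}\label{thm:smooth}
Mechanism~\ref{mech:smooth} is $(\epsilon,0)$-hyperedge DP. Let $R\in(0,\log2]$ and suppose that $g(s)>s$ for all $s\in[0,R]$. With radius $\phi_R$, the error is at most $\phi_R+\gamma$ whp, for every fixed $\gamma>0$. If $R=\log2$ and~\eqref{eq:local} holds, the mechanism achieves exact recovery.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Stability-based Mechanism}

The maximum likelihood estimate is stable under only $O(d)$ edits, which is too few for an exponentially small $\delta$. We test a more stable property, namely that few labelings have a high score. The score $S_H$ is unsuitable for this purpose, since hyperedges added on a small set of nodes raise the scores of very many labelings together. We therefore discount such hyperedges.

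\begin{definition}\label{def:spread}
Fix $\eta,\gamma>0$. A family $F\subseteq\W(\tau)$ is \emph{$\tau$-spread} if $|F\cap\W(\tau')|\le\gamma m$ for every $\tau'\in\Sigma$ with $\dist(\tau,\tau')\ge\gamma$. Let $\tilde S_H(\tau)$ be the largest size of a $\tau$-spread subfamily of $H\cap\W(\tau)$. The \emph{shortlist} of $H$ is
\[
\Ls(H)=\{\tau\in\Sigma:\tilde S_H(\tau)\ge(x(0)+2\eta)m\}.
\]
Call $H$ \emph{crowded} if $|\Ls(H)|>e^{\eta n}$. Let $D(H)\in[0,\infty]$ be the least number of hyperedge edits that make $H$ crowded.
\end{definition}

\begin{algorithm}[H]
\caption{$\M_{\rm list}(H)$ with $\epsilon_1=\eta\epsilon$ and $\epsilon_2=(1-\eta)\epsilon$}\label{mech:list}
\begin{algorithmic}[1]
\IF{$D(H)+\mathrm{Lap}(1/\epsilon_1)\le1+\log(1/\delta)/\epsilon_1$}
\STATE Output $\perp$.
\ELSE
\STATE Give each $\tau\in\Ls(H)$ the weight $e^{\epsilon_2\tilde S_H(\tau)}$, and give $\perp$ the weight $e^{\epsilon_2(1-\eta)m}$.
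\STATE Output an element of $\Ls(H)\cup\{\perp\}$ with probability proportional to its weight.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:short}
Suppose that $\theta<g(0)$. Fix a sufficiently small $\eta>0$ and then any sufficiently small $\gamma>0$. For all large $n$, Mechanism~\ref{mech:list} is $(\epsilon,\delta)$-hyperedge DP. Its error is less than $\gamma$ whp. If~\eqref{eq:local} holds, it achieves exact recovery.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\subsection{The Phase Diagram}

\begin{corollary}\label{cor}
In each region of Table~\ref{tab}, the optimal error has the value shown.
\end{corollary}
\begin{proof}
If $g(0)<0$, apply Theorem~\ref{thm:converse} with $s\downarrow0$. In the second row, the convex function $g(s)-s$ is positive at $0$ and negative somewhere. It is therefore positive on $[0,R^*)$ and negative immediately to the right of $R^*$. Apply Theorem~\ref{thm:converse} with $s\downarrow R^*$ and Theorem~\ref{thm:smooth} with $R\uparrow R^*$. The last two rows follow from Theorem~\ref{thm:smooth} with $R=\log 2$ and from Theorem~\ref{thm:short}.
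\end{proof}

\begin{remark}\label{rem:explicit}
The non-private condition $g(0)>0$ is $I(1)>\log2$. Since $g(s)-s=E(1-x)+I(x)-\log 2$ at $x=x(s)$, the sign of $\Gamma$ is that of $Q-\log2$, where
\[
Q=\min_{r\le x\le1}\{E(1-x)+I(x)\}=
\begin{cases}
\alpha\max_{0\le\lambda\le E/\alpha}\,[\lambda-r(e^\lambda-1)],& L<\infty,\ \alpha>0,\\
\min\{E,L\},&L<\infty,\ \alpha=0,\\
E(1-r),&L=\infty.
\end{cases}
\]
With~\eqref{eq:dict}, the first and third cases give~\eqref{eq:ab}. In the first case, the bracket increases strictly up to $\lambda=\log(1/r)$, where it equals $I(1)/\alpha$. Hence a constant pure budget $\epsilon\ge\log(a/b)$ retains the non-private threshold. For each smaller constant budget there is an interval of densities $\alpha$ on which $\Gamma<0<g(0)$.
\end{remark}

We now compare with the mechanisms of~\cite{source}. The stability-based mechanism $\M_{dist}$ computes the least number of edits that change the maximum likelihood bisection and adds $\mathrm{Lap}(1/\epsilon)$. It releases that bisection if the result exceeds a test level, and outputs $\perp$ otherwise. We use the level $1+\log(1/\delta)/\epsilon$, at which the usual Propose-Test-Release argument gives $(\epsilon,\delta)$-DP. The additive $1$ does not affect the next result.

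\begin{theorem}\label{thm:old}
\begin{enumerate}
\item[(a)] If $\Gamma<0$, the error of $\M_{\rm Expo}$ tends to $1/2$ in probability.
\item[(b)] If $\theta>0$, then $\M_{dist}$ outputs $\perp$ whp.
\item[(c)] Drop the conditions on $\epsilon$ and $\delta$ from Assumption~\ref{ass}. Suppose that $I(1)>\log2$ and $\liminf(1-\sqrt r)^2d/\log n>1$. For each fixed $t>0$, $\M_{dist}$ achieves exact recovery with $\delta=n^{-t}$ and some $\epsilon=O(\log n/d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:old}.
\end{proof}

\begin{remark}
Since $Q\le E$, pure exact recovery needs $\epsilon\ge(\log2-o(1))\,h/d$. Under the hypotheses of part~(c), the required pure budget therefore exceeds the budget for $\delta=n^{-t}$ by a factor $\Omega(h/\log n)$. This factor can be $n^{1-o(1)}$.
\end{remark}

\begin{example}
Let $\log n\ll h\ll n$, $d=2\log n$, $\log(p/q)=h/\log_2n$ and $\epsilon=h/(4\log_2n)$. Then $\alpha=0$, $L=2\log2$ and $E=\frac12\log2$. Condition~\eqref{eq:local} holds, $g(s)=(\log2+s)/4$, and $R^*=\frac13\log2$.

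With $\delta=2^{-0.24n}$, exact recovery is possible. With $\delta=2^{-0.26n}$, the optimal error is $\phi_{R^*}\approx0.174$, the same as with $\delta=0$. The group privacy argument of Remark~\ref{rem:group} would give this bound only for $\delta$ below $2^{-n/3}$. At both values of $\delta$, the mechanisms $\M_{\rm Expo}$ and $\M_{dist}$ have error $1/2$.
\end{example}

\section{Conclusion}

Under Assumption~\ref{ass} and away from phase boundaries, the optimal error depends on $\delta$ only through the comparison of $\theta$ with $g(0)$. The exponential mechanism of~\cite{source} reaches the optimal pure threshold for vanishing error. Below that threshold, and above the non-private one, it is improved by smoothing or by a stable shortlist, and Theorem~\ref{thm:converse} shows that these improvements are the best possible. The phase boundaries and the power of polynomial-time mechanisms are left open.

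\appendices

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $\Pr_0$ and $\Ex_0$ refer to the null model, in which every $h$-set is present independently with probability $q$. By hypothesis, $\Ent(\phi)<\log2-s$. Increasing $\delta$ enlarges the class of mechanisms, so we may assume that $\theta<\infty$.

\subsection{The case $L=\infty$}
Here $g$ is the positive constant $E(1-r)$. We can write
\begin{equation}\label{eq:couple}
H=H_0\cup H_1,
\end{equation}
where $H_0$ follows the null model and is independent of $\sigma^*$, and $H_1$ contains each set of $\W(\sigma^*)$ independently with probability $(p-q)/(1-q)$. Whp $|H_1|\le k$ for a deterministic integer $k=(1-r+o(1))m$. Applying the privacy inequality $k$ times, and then Lemma~\ref{lem:basic}(a), gives
\[
\Pr\big(\sigma^*\in B(\M(H),\phi)\big)\le e^{\epsilon k}\Big(\frac{2e^{n\Ent(\phi)}}{|\Sigma|}+k\delta\Big)+o(1)
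\le e^{n(g(s)-s)+o(n)}+e^{n(g(0)-\theta)+o(n)}+o(1).
\]
The right side tends to zero. From now on $L<\infty$, so $q>0$ and $m=O(n)$.

\subsection{Conditioning on the true score}
Define
\[
F(j)=\Pr\big(\sigma^*\in B(\M(H),\phi)\ \big|\ S_H(\sigma^*)=j\big),\qquad \pi_j=\Pr(\mathrm{Binom}(N,q)=j).
\]
By Lemma~\ref{lem:typical}(a), it suffices to prove that $F(j_1)\to0$ uniformly over $|j_1-m|\le m^{2/3}$.

Given $\sigma^*=\tau$ and $S_H(\tau)=j$, the hypergraph consists of a uniform $j$-subset of $\W(\tau)$, together with each set outside $\W(\tau)$ independently with probability $q$. This is also the null law conditioned on $S_H(\tau)=j$. Summing over $\tau$ gives
\begin{equation}\label{eq:G}
G(j):=\Ex_0\,\#\{\tau\in B(\M(H),\phi):S_H(\tau)=j\}=|\Sigma|\,\pi_j\,F(j).
\end{equation}
Let $K_x(H)=\max_y\#\{\tau\in B(y,\phi):S_H(\tau)\ge xm\}$. For $j\ge xm$, \eqref{eq:G} implies
\begin{equation}\label{eq:direct}
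F(j)\le\frac{\Ex_0K_x}{|\Sigma|\pi_j}.
\end{equation}

Suppose that $g(s)\le0$. Then $x(s)\ge1$, so $\log2-I(1)\ge s$. Use~\eqref{eq:direct} with Lemmas~\ref{lem:basic}(c) and~\ref{lem:ball}, and let $x\uparrow1$. This gives
\[
\limsup_n\tfrac1n\log F(j_1)\le(\Ent(\phi)-I(1))_+-(\log2-I(1))\le-s.
\]
No privacy was used, so the last assertion of the theorem follows.

It remains to treat $r<x(s)<1$. Put $j_0=\lceil x(s)m\rceil$ and $K=K_{x(s)}$. Since $\Ent(\phi)<I(x(s))$, Lemma~\ref{lem:ball} and~\eqref{eq:direct} give
\begin{equation}\label{eq:start}
\Ex_0K\le e^{o(n)},\qquad F(j_0)\le e^{-sn+o(n)}.
\end{equation}

\subsection{Two recursions}
Fix $j_0<j\le j_1$. Deleting a uniformly chosen in-cluster hyperedge turns the conditional law at score $j$ into the one at score $j-1$. Privacy therefore gives
\begin{equation}\label{eq:rec1}
F(j)\le e^\epsilon F(j-1)+\delta.
\end{equation}

For the second recursion, take an $h$-set $w\notin H$ and define
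\[
f_{w,H}(y)=\#\{\tau\in B(y,\phi):w\in\W(\tau),\ S_H(\tau)=j-1\}.
\]
We have $0\le f_{w,H}\le K(H)$. Summing the privacy inequality over the sets $\{f_{w,H}\ge i\}$, $1\le i\le K(H)$, shows that for fixed $H$,
\begin{equation}\label{eq:dpf}
\Ex f_{w,H}(\M(H\cup\{w\}))\le e^\epsilon\,\Ex f_{w,H}(\M(H))+\delta K(H).
\end{equation}
A labeling of score $j$ has $j$ in-cluster sets present, and a labeling of score $j-1$ has $N-j+1$ in-cluster sets absent. Hence
\begin{align*}
jG(j)&=\Ex_0\sum_{w\in H}f_{w,H\setminus\{w\}}(\M(H))
=\frac q{1-q}\,\Ex_0\sum_{w\notin H}f_{w,H}(\M(H\cup\{w\}))\\
&\le\frac q{1-q}\Big[e^\epsilon(N-j+1)\,G(j-1)+\delta\binom nh\Ex_0K\Big].
\end{align*}
The second equality holds because adding a hyperedge multiplies the null probability of a hypergraph by $q/(1-q)$. The inequality is~\eqref{eq:dpf}. Now divide by $|\Sigma|\,j\pi_j=|\Sigma|\frac q{1-q}(N-j+1)\pi_{j-1}$ and use~\eqref{eq:G}:
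\begin{equation}\label{eq:rec2}
F(j)\le e^\epsilon F(j-1)+\delta\,\frac{\binom nh}{N-j+1}\cdot\frac{\Ex_0K}{|\Sigma|\pi_{j-1}}.
\end{equation}
Since $h=o(n)$, we have $\binom nh/(N-j+1)\le3^h=e^{o(n)}$ for large $n$. Take the better of~\eqref{eq:rec1} and~\eqref{eq:rec2}. By~\eqref{eq:start} and Lemma~\ref{lem:basic}(c), uniformly in $j$,
\[
F(j)\le e^\epsilon F(j-1)+\delta_j,\qquad
\delta_j=\exp\big(-n\theta-n(\log2-I(j/m))_++o(n)\big).
\]

\subsection{Iteration}
It follows that
\[
F(j_1)\le e^{\epsilon(j_1-j_0)}F(j_0)+\sum_{j=j_0+1}^{j_1}e^{\epsilon(j_1-j)}\delta_j.
\]
By~\eqref{eq:start}, the first term is at most $e^{n(g(s)-s)+o(n)}$, which tends to zero. With $x=j/m$, the $j$-th summand is
\[
\exp\big(n(u(x)-\theta)+o(n)\big),\qquad u(x)=E(1-x)-(\log2-I(x))_+.
\]
If $x\ge x(0)$, then $u(x)\le g(0)$. Otherwise $x=x(s')$ for some $s'\in[0,s]$, and convexity gives
\[
u(x)=g(s')-s'\le\max\{g(0),\,g(s)-s\}.
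\]
This maximum is less than $\theta$, because $g(0)<\theta$ and $g(s)-s<0\le\theta$. The sum thus has $O(n)$ terms, each of size $e^{-\Omega(n)}$, and $F(j_1)\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Adding a hyperedge multiplies each weight by $1$ or $e^\epsilon$, and multiplies the total weight by a factor in $[1,e^\epsilon]$. Each output probability therefore changes by a factor in $[e^{-\epsilon},e^\epsilon]$. This proves privacy.

By continuity there is $c>0$ such that $g(s)\ge s+c$ for $0\le s\le\min\{R+c,\log2\}$. It suffices to treat $\gamma<c/(2E)$. Work on the event of Lemma~\ref{lem:typical}, and use its ordering $\tau_1,\tau_2,\dots$ of the far labelings.

The number $V$ of vectors $y\in\{\pm1\}^n$ within distance $\phi_R$ of a given labeling does not depend on that labeling, and $2^n/V=e^{nR+o(n)}$. The vectors within $\phi_R$ of $\sigma^*$ have total weight at least $Ve^{\epsilon S_H(\sigma^*)}$.

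Call $y$ bad if $\dist(y,\sigma^*)\ge\phi_R+\gamma$. The ball around a bad $y$ contains only far labelings, so $w(y)=e^{\epsilon S_H(\tau_i)}$ for some $\tau_i$ in that ball. Each $\tau_i$ serves at most $V$ vectors, and there are at most $2^n$ vectors in all. The total bad weight is largest when the best labelings are used first. Hence the probability of a bad output is at most
\[
\sum_{i\le\lceil2^n/V\rceil}e^{\epsilon(S_H(\tau_i)-S_H(\sigma^*))}
\le\sum_{i\le\lceil2^n/V\rceil}e^{-ng(s_i)+nE\gamma+o(n)}
\le e^{-cn/2+o(n)}\sum_{i\le2^n}\frac1i\to0,
\]
where $s_i=(\log i)/n$.

If $R=\log2$ and~\eqref{eq:local} holds, take $\gamma\le\gamma_1$ as well, with $\gamma_1$ from Lemma~\ref{lem:local}. By that lemma, the outputs with error in $(0,\gamma)$ have total probability $o(1)$. Recovery is therefore exact. \hfill$\square$

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

Since $0\le\theta<E(1-x(0))$, we can fix $\eta\in(0,\frac12)$ so small that
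\begin{equation}\label{eq:eta}
(1-\eta)E\,(1-x(0)-3\eta)-\eta>\theta.
\end{equation}
Put $C=1+\theta/(\eta E)$ and $J=\lceil2C/\eta\rceil$. Take $\gamma\le\min\{\eta,J^{-2}\}$ with $\Ent(\gamma)<\eta$. When~\eqref{eq:local} holds, also require $\eta\le\eta_1$ and $\gamma\le\gamma_1$, with the constants of Lemma~\ref{lem:local}.

\subsection{Privacy}
Let $H'$ be $H$ with one hyperedge added. Then $|D(H)-D(H')|\le1$. If either hypergraph is crowded, both values of $D$ are at most $1$. Each input then passes the test with probability at most $\delta/2$, so the two output laws are within $\delta$ in total variation.

Suppose that neither is crowded. Let $P$ and $P'$ be the laws of the sampling step on $H$ and $H'$. A subfamily of a spread family is spread, so $\tilde S_{H'}(\tau)-\tilde S_H(\tau)\in\{0,1\}$. Consequently every element of $O=\Ls(H)\cup\{\perp\}$ remains available under $H'$, and its weight is multiplied by $1$ or $e^{\epsilon_2}$. As in Appendix~\ref{app:smooth}, the laws $P$ and $P'(\cdot\mid O)$ agree within a factor $e^{\epsilon_2}$.

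There are at most $e^{\eta n}$ new elements, and each has score less than $(x(0)+2\eta)m+1$. Comparing their weights with that of $\perp$ gives
\[
\kappa:=P'(O^c)\le\exp\big(\eta n-\epsilon_2(1-x(0)-3\eta)m+\epsilon_2\big).
\]
The laws $P'$ and $P'(\cdot\mid O)$ are within $\kappa$ in total variation. By~\eqref{eq:eta} and $\epsilon=o(n)$, we have $e^{\epsilon_2}\kappa\le\delta$ for large $n$. Therefore $P(T)\le e^{\epsilon_2}P'(T)+\delta$ and $P'(T)\le e^{\epsilon_2}P(T)+\delta$ for all $T$.

Let $\beta$ and $\beta'$ be the probabilities of passing the test. The Laplace noise ensures that $\beta\le e^{\epsilon_1}\beta'$ and $1-\beta\le e^{\epsilon_1}(1-\beta')$. Thus
\[
(1-\beta)\mathbf 1\{\perp\in T\}+\beta P(T)\le e^{\epsilon_1+\epsilon_2}\big[(1-\beta')\mathbf 1\{\perp\in T\}+\beta'P'(T)\big]+\delta.
\]
The same holds with the inputs exchanged. Replacing $\perp$ by a random vector is post-processing, so the mechanism is $(\epsilon,\delta)$-hyperedge DP.

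\subsection{The test is passed}
Work on the event of Lemma~\ref{lem:typical}. We claim that $D(H)>Cm$. Let $H^\circ$ differ from $H$ in at most $Cm$ hyperedges, and let $\tau\in\Ls(H^\circ)$ be far from $\sigma^*$. By Lemma~\ref{lem:typical}(c), $S_H(\tau)\le(x(0)+\eta)m$. Hence $H^\circ\setminus H$ contains a $\tau$-spread family $F_\tau$ of size at least $\eta m$.

If two such labelings $\tau,\tau'$ are at distance at least $\gamma$, then $|F_\tau\cap F_{\tau'}|\le|F_\tau\cap\W(\tau')|\le\gamma m$. If there were $J$ of them at pairwise distances at least $\gamma$, we would get
\[
|H^\circ\setminus H|\ge J\eta m-\binom J2\gamma m\ge2Cm-\frac m2>Cm,
\]
a contradiction. So $\Ls(H^\circ)$ is covered by $B(\sigma^*,\gamma)$ and at most $J-1$ further balls of radius $\gamma$. For large $n$ its size is at most $2Je^{n\Ent(\gamma)}\le e^{\eta n}$. This proves the claim.

The test level is $(C-1+o(1))m$, and the noise has scale $1/\epsilon_1=O(m/n)$. The test is therefore passed whp.

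\subsection{The sample is accurate}
By Lemma~\ref{lem:typical}(b), the family $H\cap\W(\sigma^*)$ is $\sigma^*$-spread. Hence $\tilde S_H(\sigma^*)=S_H(\sigma^*)=(1+o(1))m$. It follows that $\sigma^*\in\Ls(H)$, and that its weight exceeds that of $\perp$ by a factor $e^{\Omega(n)}$.

Since $\tilde S_H\le S_H$, Lemma~\ref{lem:typical}(c) shows that $\Ls(H)$ contains no far labeling. The error is thus less than $\gamma$ whp. Under~\eqref{eq:local}, the inequality $\tilde S_H\le S_H$ and Lemma~\ref{lem:local} show that the labelings with error in $(0,\gamma)$ have total weight $o(1)$ times that of $\sigma^*$. Recovery is then exact. \hfill$\square$

\section{Proof of Theorem~\ref{thm:old}}\label{app:old}

(a) The mechanism is pure, and $g(s)<s$ for some $s\in(0,\log 2)$. By Theorem~\ref{thm:converse}, its error is at least $\gamma$ whp for all sufficiently small $\gamma>0$. Fix $\phi<1/2$, and take such a $\gamma$ with $E\gamma<\log2-\Ent(\phi)$.

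Use the coupling~\eqref{eq:couple}, which is available for every $L$. Let $P_H$ and $P_{H_0}$ be the output laws on the two inputs. We have $S_{H_0}\le S_H$ everywhere. By Lemma~\ref{lem:typical}(b), whp $S_H(\tau)\le S_{H_0}(\tau)+\gamma m$ for all far $\tau$. On that event,
\[
P_H\{\tau:\gamma\le\dist(\tau,\sigma^*)\le\phi\}\le e^{\epsilon\gamma m}P_{H_0}(B(\sigma^*,\phi)).
\]
Since $H_0$ is independent of $\sigma^*$, the right side has expectation at most $2e^{\epsilon\gamma m+n\Ent(\phi)}/|\Sigma|\to0$. Hence the error exceeds $\phi$ whp.

(b) Let $\hat\sigma$ be the maximum likelihood estimate. By Lemma~\ref{lem:typical}(d), $S_H(\hat\sigma)=O(m)$ whp. By averaging, some two nodes on opposite sides of $\hat\sigma$ lie in a total of at most $2hS_H(\hat\sigma)/n=O(d)$ of its in-cluster hyperedges. Let $\tau$ be obtained by swapping these two nodes. Delete those hyperedges and, if necessary, add one set of $\W(\tau)\setminus\W(\hat\sigma)$. Then $\tau$ beats $\hat\sigma$. The distance to instability is thus $O(d)=o(m)$. The test level is $\Omega(m)$ and the noise has scale $O(m/n)$, so the test fails whp.

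(c) We have $\sup_{\lambda\ge0}\psi(\lambda)=(1-\sqrt{q/p})^2$, so~\eqref{eq:local} holds with $\epsilon=\infty$. By Lemma~\ref{lem:local}, whp $\sigma^*$ leads every labeling at distance in $(0,\gamma_1)$ by at least $cd$. Since $x(0)<1$, Lemma~\ref{lem:typical} with a small $\gamma\le\gamma_1$ shows that it leads every labeling at distance at least $\gamma_1$ by $\Omega(m)$, which exceeds $cd$. One edit changes a lead by at most one. So the estimate is $\pm\sigma^*$, and its distance to instability is at least $cd$. With $\epsilon=2(t+1)\log n/(cd)$, the test is passed whp. \hfill$\square$

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] We have $|\Sigma|=2^ne^{-o(n)}$, and $|B(y,\phi)|\le2e^{n\Ent(\phi)}$ for $\phi\le\frac12$. If $\tau,\tau'\in\Sigma$ are at distance $\phi$, then
\[
|\W(\tau)\cap\W(\tau')|\le N\big((1-\phi)^h+\phi^h\big)\le2Ne^{-\phi h}.
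\]
\item[(b)] Fix $c,\gamma>0$. Given $\sigma^*$, or in the null model, a fixed family of at most $Ne^{-ch}$ sets contains $\gamma m$ or more hyperedges with probability $e^{-\omega(n)}$, uniformly over the family.
\item[(c)] For fixed $x>r$, $\Pr(\mathrm{Binom}(N,q)\ge xm)\le e^{-nI(x)+o(n)}$. For $L=\infty$ this means $e^{-\omega(n)}$. If $L<\infty$, then $\pi_j=e^{-nI(j/m)+o(n)}$, uniformly for $j/m$ in compact subsets of $(r,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two bounds are standard. The two bisections cut the nodes into two cells of size $(1-\phi)n/2$ and two of size $\phi n/2$. A set that is in-cluster for both lies in one cell. Now use $\binom{zn/2}{h}\le z^h\binom{n/2}{h}$ for $z\le1$.

(b) The count is a sum of independent indicators with mean at most $me^{-ch}$. Chernoff's inequality bounds the probability by $(e^{1-ch}/\gamma)^{\gamma m}$. This is $e^{-\omega(n)}$ because $h\to\infty$ and $mh/n\to\infty$.

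(c) The case $q=0$ is trivial. Otherwise, Chernoff's exponent is $m[x\log(xp/q)-x+q/p]$, and its ratio to $n$ tends to $I(x)$. If $L<\infty$, then $j=O(n)$, $qN=O(n)$ and $N=n^{\omega(1)}$. Hence $\pi_j=(1+o(1))e^{-qN}(qN)^j/j!$, and Stirling's formula gives the same exponent at $x=j/m$ up to $O(\log n)$.
\end{proof}

\begin{lemma}\label{lem:typical}
Fix $\gamma\in(0,\frac12)$, and call $\tau\in\Sigma$ \emph{far} if $\dist(\tau,\sigma^*)\ge\gamma$. List the far labelings as $\tau_1,\tau_2,\dots$ in nonincreasing order of $S_H$, and let $s_i=(\log i)/n$. Whp all of the following hold:
\begin{enumerate}
\item[(a)] $|S_H(\sigma^*)-m|\le m^{2/3}$;
\item[(b)] $|H\cap\W(\sigma^*)\cap\W(\tau)|\le\gamma m/3$ for every far $\tau$;
\item[(c)] $S_H(\tau_i)\le(x(s_i)+\gamma)m$ for every $i$;
\item[(d)] $S_H(\tau)\le(x(0)+2)m$ for every $\tau\in\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Chebyshev's inequality. Part (b) follows from Lemma~\ref{lem:basic}(a),(b) and a union bound over $\Sigma$.

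Choose a finite grid in $[0,\log2]$, containing both endpoints, such that $x(\cdot)$ varies by at most $\gamma/3$ between consecutive points. For a grid point $z$, count the labelings $\tau$ that have at least $(x(z)+\gamma/3)m$ hyperedges in $\W(\tau)\setminus\W(\sigma^*)$. Since $I(x(z)+\gamma/3)>\log2-z$, Lemma~\ref{lem:basic}(c) shows that the expected count is $o(e^{zn})$. So whp the count is less than $e^{zn}$ at every grid point. At $z=0$ it is zero, and with (a) this gives (d).

By (b), fewer than $e^{zn}$ far labelings have score at least $(x(z)+2\gamma/3)m$. Given $i$, take the largest grid point $z\le s_i$. Then $i\ge e^{zn}$, so $S_H(\tau_i)<(x(z)+2\gamma/3)m\le(x(s_i)+\gamma)m$.
\end{proof}

\begin{lemma}\label{lem:ball}
Suppose that $L<\infty$. For fixed $x>r$ and $\phi\in[0,\frac12]$,
\[
\Ex_0\max_{y\in\{\pm1\}^n}\#\{\tau\in B(y,\phi):S_H(\tau)\ge xm\}\le\exp\big(n(\Ent(\phi)-I(x))_++o(n)\big).
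\]
\end{lemma}
\begin{proof}
Fix $\gamma\in(0,\frac12)$ so small that $x-\gamma>r$ and $v:=I(x-\gamma)-\gamma>0$. Let $J=\lceil3/\gamma\rceil$. Split every ball $B(y,\phi)$, in a way that does not depend on $H$, into at most $1+4e^{n(\Ent(\phi)-v)}$ nonempty pieces of size at most $e^{vn}$. There are at most $4^n$ pieces in all.

Consider $J$ labelings at pairwise distances at least $\gamma$. By Lemma~\ref{lem:basic}(a), at most $J^2Ne^{-\gamma h}$ sets are in-cluster for two or more of them. By Lemma~\ref{lem:basic}(b), these shared sets contain fewer than $\gamma m$ hyperedges, except with probability $e^{-\omega(n)}$. Outside this exception, if all $J$ scores are at least $xm$, then each labeling has at least $(x-\gamma)m$ hyperedges among its unshared sets. The unshared families are disjoint, so their counts are independent. By Lemma~\ref{lem:basic}(c), all $J$ scores are at least $xm$ with probability at most $e^{-JnI(x-\gamma)+o(n)}$.

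The probability that some piece contains such a $J$-tuple of high scores is therefore at most
\[
4^ne^{Jvn}e^{-JnI(x-\gamma)+o(n)}=4^ne^{-J\gamma n+o(n)}\le2^{-n}
\]
for large $n$. This event contributes at most $1$ to the expectation. On its complement, the labelings of score at least $xm$ in any piece are covered by fewer than $J$ balls of radius $\gamma$. The expectation is thus at most
\[
1+2Je^{n\Ent(\gamma)}\big(1+4e^{n(\Ent(\phi)-v)}\big).
\]
Take the exponential rate as $n\to\infty$, and then let $\gamma\to0$.
\end{proof}

\begin{lemma}\label{lem:local}
Assume~\eqref{eq:local}, and let $\Delta(\tau)=S_H(\sigma^*)-S_H(\tau)$. There are constants $\eta_1,\gamma_1,c>0$ such that whp $\Delta(\tau)\ge cd$ for all $\tau\in\Sigma$ with $0<\dist(\tau,\sigma^*)<\gamma_1$, and
\[
\sum_{\tau:\ 0<\dist(\tau,\sigma^*)<\gamma_1}e^{-(1-\eta_1)\epsilon\Delta(\tau)}\to0\quad\text{in probability}.
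\]
The bound $\Delta(\tau)\ge cd$ also holds if~\eqref{eq:local} is assumed only with $\epsilon=\infty$.
\end{lemma}
\begin{proof}
\emph{Choice of the tilt.} The concave function $\psi$ vanishes at $0$, is at most $1$, and increases up to $\frac12\log(p/q)$. For a small $\eta_1\in(0,\frac12)$, put
\[
\lambda=\min\Big\{(1-\eta_1)\epsilon,\ \frac{1-\eta_1}2\log\frac pq,\ \frac1{\eta_1}\Big\},\qquad\bar\psi=\psi(\lambda).
\]
Then $\bar\psi\ge(1-\eta_1)\sup_{[0,\epsilon]}\psi$. If the minimum is one of the first two terms, this follows from concavity. Otherwise it follows from $\bar\psi\ge(1-e^{-1/\eta_1})^2\ge1-\eta_1$. By~\eqref{eq:local}, we can fix $\eta_1$ and $\zeta\in(0,\frac14)$ such that, for large $n$,
\begin{equation}\label{eq:zeta}
(1-3\zeta)\,\bar\psi\,d\ge\log n.
\end{equation}
Since $\lambda$ is bounded and $1-(q/p)e^\lambda\ge1-\sqrt{q/p}$, there is a constant $c_0>0$ with $\bar\psi\ge c_0\lambda$. If $\alpha>0$, then also $\lambda m=\Omega(n)$. All of this remains valid for $\epsilon=\infty$.

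Condition on $\sigma^*$. Up to sign, a labeling $\tau$ at distance $\phi=2k/n$ is obtained by swapping $k$ nodes from each community. There are at most $2n^{2k}$ such labelings. Write $\Delta(\tau)=X_\tau-Y_\tau$, where $X_\tau$ and $Y_\tau$ count the hyperedges in $\W(\sigma^*)\setminus\W(\tau)$ and in $\W(\tau)\setminus\W(\sigma^*)$. These two families are disjoint and have equal size. The binomial moment generating function and Lemma~\ref{lem:basic}(a) give
\begin{equation}\label{eq:mgf}
\Ex e^{-\lambda\Delta(\tau)}\le\exp\big(-m\bar\psi\,[1-(1-\phi)^h-\phi^h]\big).
\end{equation}
Let $k_0=\lfloor\zeta n/(2h)\rfloor$, which tends to infinity.

\emph{Few swaps.} For $1\le k\le k_0$ we have $\phi h\le\zeta$, so the bracket in~\eqref{eq:mgf} is at least $(1-\zeta)\phi h$. Using $m\phi h=2kd$ and~\eqref{eq:zeta},
\[
\Ex\sum_{\tau:\ 1\le k\le k_0}e^{-\lambda\Delta(\tau)+2\zeta\bar\psi kd}
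\le2\sum_{k\ge1}n^{2k}e^{-2(1-2\zeta)\bar\psi kd}\le2\sum_{k\ge1}n^{-2\zeta k}\to0.
\]
By Markov's inequality, whp
\begin{equation}\label{eq:few}
\sum_{\tau:\ 1\le k\le k_0}e^{-\lambda\Delta(\tau)}=o(1),\qquad\text{and}\qquad\Delta(\tau)\ge2\zeta c_0kd\quad\text{whenever }1\le k\le k_0.
\end{equation}

\emph{Many swaps.} Put $c=\zeta^2c_0/4$. We show that, for small enough $\gamma_1$, whp $\Delta(\tau)\ge cm$ whenever $k>k_0$ and $\phi<\gamma_1$.

Suppose first that $\alpha>0$. For $k>k_0$, the bracket in~\eqref{eq:mgf} is at least $1-e^{-\zeta}-2^{-h}\ge\zeta/2$. Hence
\[
\Pr(\Delta(\tau)<cm)\le e^{\lambda m(c-\zeta c_0/2)}=e^{-\Omega(n)}.
\]
A union bound over the at most $2e^{n\Ent(\gamma_1)}$ labelings proves the claim.

Suppose next that $\alpha=0$, so that $r=0$. Let $U$ be the set of swapped nodes of $\tau$, and let $\tau_0$ perform only $k_0$ of its swaps. By~\eqref{eq:few}, $X_{\tau_0}\ge2\zeta c_0k_0d\ge3cm$ for large $n$. Every hyperedge counted by $X_{\tau_0}$ meets $U$, so it is also counted by $X_\tau$ unless it lies inside $U$. At most $N2^{-h}$ sets of $\W(\sigma^*)$ lie inside $U$. By Lemma~\ref{lem:basic}(b) and a union bound, whp they contain fewer than $cm$ hyperedges for every such $U$. Thus $X_\tau\ge2cm$. Finally $I(c)>0$. If $\Ent(\gamma_1)<I(c)$, then Lemma~\ref{lem:basic}(c) and a union bound give $Y_\tau\le cm$ for all $\tau\in B(\sigma^*,\gamma_1)$ whp. This proves the claim.

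\emph{Conclusion.} Since $m\ge d$, the two ranges together give $\Delta(\tau)\ge cd$. Since $(1-\eta_1)\epsilon\ge\lambda$, \eqref{eq:few} shows that the labelings with $k\le k_0$ contribute $o(1)$ to the sum in the lemma. The others contribute at most $2e^{n\Ent(\gamma_1)-\epsilon cm/2}$. This tends to zero once $\gamma_1$ also satisfies $\Ent(\gamma_1)<Ec/2$.
\end{proof}

\end{document}
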